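# Learning Decision Trees With Linear Module Nodes in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Meng [6] learn decision trees over $Z_N^n$ in which every node reads one variable and all nodes share one coefficient. We study trees in which every node asks whether an arbitrary system of linear congruences modulo $N$ holds. Let $s$ be the number of leaves of such a tree and $d$ its depth. We prove that if every prime factor of $N$ is at least $3d$, then the tree is PAC-learnable with membership queries, under every distribution, in time $2^{O(\log^4(sn\log N))}$ for constant accuracy and confidence. The congruences may involve all the variables and may depend on one another in any way. The factorization of $N$ is not needed. Weakening $3d$ to $d^{1-c}$ for a constant $c>0$, or removing the membership queries, would give a quasi-polynomial time algorithm for learning DNF.

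## 1 Introduction

Membership queries make decision trees much easier to learn. From random examples alone, the algorithm of Ehrenfeucht and Haussler [7] learns a boolean decision tree with $s$ leaves in time $n^{O(\log s)}$ in Valiant's PAC model [19]. With equivalence and membership queries [1], Bshouty's monotone theory [2] does so in polynomial time.

Much less is known when the nodes do arithmetic. Chen and Meng [6] extended the monotone theory to nodes of the form $ax_i \pmod N$, where $a$ is the same throughout the tree. Their algorithm, like Bshouty's, changes an example one coordinate at a time. This is of little use when a node tests a congruence
$$a_1x_1+\cdots+a_nx_n\equiv b \pmod N,$$
because changing one coordinate may destroy every congruence that the example satisfies.

The published results for such congruences concern restricted ways of combining them. Helmbold, Sloan and Warmuth learn integer lattices [11] and nested differences of intersection-closed classes [10]. Chen and Homer [5] learn disjunctions of counting functions, and Bshouty, Chen, Decatur and Homer [4] learn subclasses of $Z_N$-DNF. González, Hermo and Lin [8] learn unions of intersecting affine modules in one dimension.

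A decision tree is harder than a union, because its value can alternate many times as more congruences become true. This difficulty is familiar from monotone term decision lists [9]. The algorithms of Takimoto, Sakai and Maruoka [18] and of Bshouty [3] for alternating functions take time exponential in the number of alternations. With linear congruences there is a further difficulty: the learner is not told which tests an example passes, and it cannot switch them on and off separately.

In this paper we learn decision trees whose nodes are arbitrary systems of linear congruences. The algorithm works under every distribution and takes quasi-polynomial time, provided that the prime factors of $N$ are at least three times the depth. To our knowledge, no bound of the form $2^{(sn\log N)^{o(1)}}$ was known, even for a prime $N$ and one congruence per node.

The algorithm never finds the congruences. It extends the target from points to cosets, and shows that a good predictor for the coset spanned by two examples yields a weak predictor for one example. Boosting turns this into a recursion in which the number of examples in a span doubles at each level. After logarithmically many levels, the range of coset sizes that must be handled is halved on a logarithmic scale.

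Several ingredients come from earlier work. Lemma 5.1 is the argument behind Yannakakis's protocol for clique versus independent set [20] and the graph containers of Kleitman and Winston [14]. Lemma 6.2 is Impagliazzo's hard-core construction [12], used as a booster as in [15]. The count in Lemma 6.3 is the sample compression argument of Littlestone and Warmuth [16]. Our contributions are the passage from pairs to single examples (Lemmas 5.2 and 6.1) and the recursion built on it.

Section 2 fixes the learning model, and section 3 defines the trees. Section 4 extends a tree to cosets. Section 5 proves a lemma on graphs covered by few cliques and independent sets, and section 6 applies it to learning. Section 7 contains the algorithm, the main theorem and the reductions from DNF. Section 8 lists open problems.

## 2 The Learning Model

Functions take values in $\{-1,1\}$, and $\log$ denotes the binary logarithm. The learner is given $n$, $N$ and an upper bound $s\ge2$ on the size of the target $f:Z_N^n\to\{-1,1\}$. It can draw independent examples from an unknown distribution $D$. It can also ask a membership query at any point $x$ and receive $f(x)$.

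The learner *PAC-learns $f$ with membership queries* if, for every $D$ and all given $\varepsilon_0,\delta_0>0$, it outputs with probability at least $1-\delta_0$ a hypothesis $H$ such that
$$\Pr_{x\sim D}[H(x)\ne f(x)]\le\varepsilon_0 .$$
The hypothesis is a program that makes no queries. Our time bounds apply both to constructing it and to evaluating it.

By Schapire's boosting theorem [17], a learner for $\varepsilon_0=\delta_0=1/4$ that takes time $T$ under every distribution yields a learner for all $\varepsilon_0,\delta_0$ that takes time polynomial in $T$, $1/\varepsilon_0$ and $1/\delta_0$. Boosting changes only the distribution, so membership queries remain available. We therefore work with $\varepsilon_0=\delta_0=1/4$.

## 3 Decision Trees With Linear Module Nodes

A *decision tree with linear module nodes* is a binary tree in which every internal node is labeled by a system $Ax\equiv b\pmod N$. Each internal node has a "yes" edge and a "no" edge, and each leaf is labeled by $-1$ or $1$. An input follows the "yes" edge exactly when it satisfies the system. The size of the tree is its number of leaves, and its depth is the largest number of edges on a path from the root.

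A node that computes a linear form, with edges for some listed values and a default edge for the rest, is a chain of such nodes. The trees in [6] list all $N$ values. With default edges, $N$ can be exponentially larger than the tree.

A *coset* is a set $x+S$, where $S$ is a submodule of $Z_N^n$. The solution set of a system is empty or a coset. We write $X\vee Y$ for the smallest coset containing the cosets $X$ and $Y$, and call it their *join*. Explicitly,
$$(x+S)\vee(y+S')=x+\big(S+S'+Z_N(y-x)\big).$$

A submodule corresponds to an integer lattice containing $NZ^n$. We encode a coset by the Hermite normal form of this lattice together with a reduced representative. The code is unique and has $O(n^2\log N)$ bits. Hermite normal forms are computable in polynomial time [13], so $X\vee Y$ and $|X|$ are too. To draw a uniform point of $X$, we add to its representative a uniformly random $Z_N$-combination of the basis vectors. None of this requires factoring $N$.

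## 4 The Coset Extension of a Decision Tree

Let $f$ be computed by a tree of size at most $s$ and depth $d$. We run a coset $X$ through the tree as follows. At a node with solution set $E$, it takes the "yes" edge if $X\subseteq E$, and the "no" edge otherwise. Let $F(X)$ be the label of the leaf it reaches.

**Fact 1.** *For every point $x$, $F(\{x\})=f(x)$.*

**Fact 2.** *If $X$ and $Y$ reach the same leaf, then $X\vee Y$ reaches that leaf.*

Fact 2 holds because a coset $E$ that contains $X$ and $Y$ contains $X\vee Y$, while a set $E$ that does not contain $X$ does not contain $X\vee Y$.

**Lemma 4.1.** *Suppose that every prime factor of $N$ is at least $3d$. Then, for any $t\geq1$, the value $F(X)$ can be computed with error probability at most $2^{-t}$ from $O(t)$ membership queries.*

**Proof.** Let $x$ be uniform in $X$. At a node where $X$ takes the "yes" edge, so does $x$. At a node where $X$ takes the "no" edge, $X\cap E$ is empty or is a proper subcoset of $X$. In the latter case $|X|/|X\cap E|$ is a divisor of $N^n$ greater than $1$, so it is at least $3d$.

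Hence $x$ leaves the path of $X$ with probability at most $1/3$. By Hoeffding's inequality, the majority of $O(t)$ independent values $f(x)$ has the required accuracy. □

This is the only place where the condition on $N$ is used. The rest of the argument needs only the following structure.

A *semilattice* is a finite set $\mathcal L$ with an associative, commutative and idempotent operation $\vee$. Write $X\le Y$ when $X\vee Y=Y$. We say that $\mathcal L$ is *presented in size $t$* if:

- its elements have unique codes of at most $t$ bits, and its greatest element is known;
- there is a rank function $\rho:\mathcal L\to\{0,1,\ldots,t/2-1\}$ such that $X<Y$ implies $\rho(X)<\rho(Y)$;
- $\vee$ and $\rho$ are computable in time polynomial in $t$.

A function $F:\mathcal L\to\{-1,1\}$ *has $s$ classes* if $\mathcal L$ is a union of at most $s$ sets, each closed under $\vee$, on each of which $F$ is constant.

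The cosets of $Z_N^n$, with $\rho(X)=\lfloor\log|X|\rfloor$, form a semilattice presented in size $O(n^2\log N)$. By Fact 2, the coset extension of a tree of size at most $s$ has $s$ classes.

## 5 Cliques, Independent Sets and Biased Tests

Connect $X$ and $Y$ by an edge when $F(X\vee Y)=1$. Every positive class is then a clique, and every negative class is an independent set. In this section we show that in such a graph, the sign of a vertex can be weakly predicted from its edges to a few fixed vertices.

Let $V$ be a nonempty set of at most $m$ vertices, where $m\ge s$. Let $G:V\times V\to\{-1,1\}$ be symmetric. Assume that $V$ is partitioned into at most $s$ classes, and that $G$ is constant on $C\times C$ for each class $C$. The algorithms of this section are given $G$ but not the classes.

A vertex $u$ is *positive* if $G(u,u)=1$ and *negative* otherwise. Define
$$\Gamma(v)=\{u:G(u,v)=1\},\qquad \mathrm{bias}(A)=\Big|\sum_{u\in A}G(u,u)\Big|.$$
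A set $P$ is *sparse* if $|\Gamma(v)\cap P|\le|P|/4$ for every $v\in P$.

A *test of size $k$* is a boolean circuit with at most $k$ inputs and gates, each input being labeled by a vertex $v$, called a *pivot*. The test accepts $u$ if the circuit accepts the values $G(u,v)$.

We use two kinds of *moves* on a nonempty set $Q\subseteq V$.

- A *deletion* replaces $Q$ by $Q\setminus\Gamma(v)$ for some $v\in V$.
- A *thinning* takes the lexicographically first list $y_1,\ldots,y_q$ of elements of $Q$, with $q=\lceil200\ln(2m)\rceil+1$ and repetitions allowed, such that
$$\left|\frac{|\{i:y_i\in\Gamma(u)\}|}{q}-\frac{|\Gamma(u)\cap Q|}{|Q|}\right|\le\frac1{20}\qquad\text{for all }u\in V.$$
It keeps those $u\in Q$ for which $y_i\in\Gamma(u)$ holds for at most $q/10$ indices $i$.

Such a list exists, because by Hoeffding's inequality a random list fails with probability at most $2me^{-q/200}<1$. Exhaustive search finds it in time $m^{O(\log m)}$. If $Q$ is the set accepted by a test, then so is the result of a move, and the size of the test grows by $O(\log m)$.

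**Lemma 5.1.** *Let $B\subseteq M\subseteq V$, where $B$ is nonempty and $G=-1$ on $B\times B$. Then some sequence of at most $20\ln(|M|/|B|)+1$ moves turns $M$ into a sparse set containing $B$.*

**Proof.** Start with $Q=M$ and maintain $B\subseteq Q$. If some $v\in B$ has $|\Gamma(v)\cap Q|>|Q|/20$, delete $\Gamma(v)$. This removes no vertex of $B$.

Otherwise thin $Q$, and call the result $P$. By the choice of the list, $B\subseteq P$, and every $u\in P$ has $|\Gamma(u)\cap Q|\le3|Q|/20$. If $|P|\ge3|Q|/5$, then $P$ is sparse and we stop. If not, we continue with $Q=P$.

Every move but the last multiplies $|Q|$ by at most $19/20$. Since $|Q|\ge|B|$ throughout, the bound follows. □

The next lemma uses the negative classes to cut a set into sparse pieces. Inside a sparse piece, passing to the neighborhood of a positive vertex keeps its whole class and discards most other vertices. Put
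$$z=\lceil\log 3s\rceil,\qquad \theta=(144s^3)^{-(z+1)} .$$

**Lemma 5.2.** *In time $m^{O(\log m)}$ one can find a test of size $O(s^2\log^2s\,\log m)$ whose accepted set has bias at least $\theta|V|$.*

**Proof.** We first describe how to *peel* a nonempty set $R\subseteq V$. Start with $M=R$. Suppose that $M$ contains at least $|R|/(24s)$ negative vertices. Then one negative class has at least $|R|/(24s^2)$ vertices in $M$. By Lemma 5.1, trying all sequences of at most $20\ln(24s^2)+1$ moves finds a sparse set $P\subseteq M$ with
$$|P|\ge|R|/(24s^2).$$
Remove $P$ from $M$ and repeat. This partitions $R$ into at most $24s^2$ sparse *pieces* and a *remainder* with fewer than $|R|/(24s)$ negative vertices.

Now form a search tree with root $V$. The children of a set $R$ are the sets $P\cap\Gamma(v)$, where $P$ is a piece of $R$ and $v$ is a positive vertex of $P$. The algorithm peels every set of depth at most $z$. Among $V$ and all the remainders, it outputs a set of largest bias.

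Each set has at most $m$ children, and each move has at most $m+1$ choices. As $s\le m$, the time is $m^{O(\log m)}$. Each peeling along a branch adds $O(s^2\log s\log m)$ to the size of the circuit, which gives the size bound.

It remains to exhibit a set of large bias. If fewer than $|V|/3$ vertices are positive, then $V$ is such a set. Otherwise fix a positive class $C$ with $|C|\ge|V|/(3s)$. Call a set $R$ at depth $i$ *good* if
$$|C\cap R|\ge\frac{2^i}{3s}|R|\qquad\text{and}\qquad|R|\ge(144s^3)^{-i}|V|.$$
The root is good, and every good set has $i\le\log 3s\le z$. Let $R$ be a good set of greatest depth $i$.

Suppose that the pieces of $R$ contain more than half of $C\cap R$. They are disjoint, so one of them satisfies
$$|C\cap P|\ge\frac{2^i}{6s}|P|.$$
Choose $v\in C\cap P$ and put $R'=P\cap\Gamma(v)$. Then $C\cap P\subseteq R'$, and $|R'|\le|P|/4$ because $P$ is sparse. Therefore
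$$|C\cap R'|\ge\frac{2^{i+1}}{3s}|R'|,\qquad |R'|\ge\frac{|P|}{6s}\ge\frac{|R|}{144s^3}.$$
Thus $R'$ is a good child of $R$, a contradiction.

So the remainder of $R$ contains at least $|C\cap R|/2\ge|R|/(6s)$ positive vertices. It has fewer than $|R|/(24s)$ negative ones. Its bias is at least $|R|/(8s)\ge\theta|V|$. □

## 6 Learning a Function via Its Values on Joins

Let $\mathcal L$ be presented in size $t$, and let $F$ have $s\le t$ classes. Assume that we have an oracle for $F$. By enlarging $t$, we may assume that $t=2^L$ for an integer $L$ and that $t$ exceeds a suitable constant. With $\theta$ as in section 5, set
$$k=t^3,\qquad \eta=\frac{\theta}{16k},\qquad \varepsilon=\frac{\eta^2}{2},\qquad m=\frac{t^5}{\varepsilon^2},$$
$$\kappa=\frac2\varepsilon,\qquad \beta=\frac1{(4\kappa)^2},\qquad \alpha=\frac\beta2,\qquad \lambda=\frac{\alpha\varepsilon}{2}.$$
These numbers and their reciprocals are all at most $2^{O(\log^2t)}$. In particular, the test of Lemma 5.2 has size at most $k$. Also $\alpha\le\min\{\theta/4,\ \varepsilon/2,\ 1/4\}$.

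For a distribution $\nu$ on $\mathcal L$, let $\nu\vee\nu$ be the distribution of $X\vee Y$ for independent $X,Y\sim\nu$. The *advantage* of a function $g:\mathcal L\to\{-1,0,1\}$ under $\nu$ is $\mathbf E_\nu[Fg]$.

**Lemma 6.1.** *Suppose that $H$ has error at most $\varepsilon$ under $\nu\vee\nu$. From $m$ samples of $\nu$ one can construct, with probability at least $1-2^{-t}$, a function $g$ with advantage at least $\theta/4$ under $\nu$. The construction uses $O(m^2)$ evaluations of $F$ and $H$ and $2^{O(\log^4t)}$ further time. Evaluating $g$ takes at most $k$ evaluations of $H$ and $t^{O(1)}$ further time.*

**Proof.** Draw $X_1,\ldots,X_m$ from $\nu$. Call an ordered pair $(u,v)$ *wrong* if $H(X_u\vee X_v)\ne F(X_u\vee X_v)$. The expected fraction of wrong pairs is at most $\varepsilon+1/m\le3\varepsilon/2$. Changing one sample changes this fraction by at most $2/m$. By the bounded differences inequality, the fraction is at most $2\varepsilon=\eta^2$, except with probability $e^{-\varepsilon^2m/8}$. Assume that it is.

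Let $V$ be the set of indices $v$ for which $(u,v)$ is wrong for at most $\eta m$ indices $u$. At most $\eta m$ indices lie outside $V$, so $|V|\ge m/2$.

On $V$ put $G(u,v)=F(X_u\vee X_v)$, and assign each index $u$ to one class containing $X_u$. The assumptions of section 5 hold, and $G(u,u)=F(X_u)$. Lemma 5.2 gives a circuit $\Phi$, pivots $v_1,\ldots,v_j\in V$ with $j\le k$, and a sign $\xi$ such that
$$\sum_{u\in V}F(X_u)\,\xi\,\Phi\big(G(u,v_1),\ldots,G(u,v_j)\big)\ge\theta m/2 .$$
Here $\Phi$ has output $0$ or $1$. Define
$$g(X)=\xi\,\Phi\big(H(X\vee X_{v_1}),\ldots,H(X\vee X_{v_j})\big).$$

The pivots lie in $V$. Hence using $H$ in place of $G$ changes at most $k\eta m$ terms of the sum, each by at most $1$. Each index outside $V$ contributes at least $-1$. Thus
$$\frac1m\sum_{u=1}^mF(X_u)g(X_u)\ge\frac\theta2-(k+1)\eta\ge\frac{3\theta}8 .$$

The function $H$ was fixed before the samples were drawn. Given $H$, a function of the form $g$ is specified by a sign, a circuit of size $k$ and at most $k$ elements of $\mathcal L$. So there are $2^{O(t^4)}$ such functions. For each one, Hoeffding's inequality shows that the empirical advantage exceeds the true advantage by more than $\theta/8$ with probability at most $e^{-m\theta^2/128}\le e^{-t^5}$. A union bound completes the proof. □

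To turn advantage into accuracy we need a booster that never increases a probability by more than the factor $\kappa$. Let
$$\omega(y)=\min\{1,\max\{0,1-y\}\}.$$
Given a distribution $\mu$, start with the function $\varphi=0$ and repeat the following *round*.

Put $w(X)=\omega(F(X)\varphi(X))$, and estimate $\mathbf E_\mu w$. If the estimate is at most $3\varepsilon/4$, output $\mathrm{sign}\,\varphi$, where $\mathrm{sign}\,0=1$. Otherwise form the distribution $\nu=w\mu/\mathbf E_\mu w$, obtain a function $g$, and replace $\varphi$ by $\varphi+\lambda g$.

**Lemma 6.2.** *Suppose that every estimate is correct to within $\varepsilon/4$, and that every $g$ has advantage at least $\alpha$ under the current $\nu$. Then every $\nu$ satisfies $\nu\le\kappa\mu$, there are at most $\lambda^{-2}$ updates, and the output has error at most $\varepsilon$ under $\mu$.*

**Proof.** Wherever $\mathrm{sign}\,\varphi\ne F$ we have $w=1$. So the error of the output is at most $\mathbf E_\mu w\le\varepsilon$. In a round that does not stop, $\mathbf E_\mu w\ge\varepsilon/2$. This gives $\nu\le\kappa\mu$ and $\mathbf E_\mu[wFg]\ge\alpha\varepsilon/2=\lambda$.

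Let $\Psi(y)=\int_y^\infty\omega$. Then $\Psi\ge0$, $\Psi(0)=1/2$, and $\Psi'=-\omega$ is $1$-Lipschitz. Hence
$$\mathbf E_\mu\Psi\big(F(\varphi+\lambda g)\big)\le\mathbf E_\mu\Psi(F\varphi)-\lambda\,\mathbf E_\mu[wFg]+\frac{\lambda^2}2\le\mathbf E_\mu\Psi(F\varphi)-\frac{\lambda^2}2 .$$
This can happen at most $\lambda^{-2}$ times. □

Lemmas 6.1 and 6.2 reduce learning to learning on joins. The next lemma will make the reduction terminate. Call $U\in\mathcal L$ *heavy for $\nu$* if $\Pr_{X\sim\nu}[X\le U]\ge\beta$.

**Lemma 6.3.** *Let $\nu_0,\ldots,\nu_L$ be distributions with $\nu_{\ell+1}\le\kappa\,(\nu_\ell\vee\nu_\ell)$ for all $\ell<L$. Then an element drawn from $\nu_L$ is heavy for $\nu_0$, except with probability at most $2^{-t}$.*

**Proof.** Let $\pi_\ell$ be the distribution of the join of $2^\ell$ independent samples of $\nu_0$. Induction gives $\nu_\ell\le\kappa^{2^\ell-1}\pi_\ell$. In particular, $\nu_L\le\kappa^t\pi_L$.

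Let $Y=X_1\vee\cdots\vee X_t$, where the $X_i$ are independent samples of $\nu_0$. Let $I$ consist of the index $1$ and the indices at which the partial join strictly increases. Each increase raises the rank, so $|I|\le t/2$. Moreover $Y=\bigvee_{i\in I}X_i$, and all the other samples lie below this element.

Now fix any nonempty set $I$ of at most $t/2$ indices, and condition on the samples in $I$. If their join is not heavy, then all the other samples lie below it with probability at most $\beta^{t/2}$. Summing over $I$, we find that $Y$ fails to be heavy with probability at most
$$2^t\beta^{t/2}=(2\kappa)^{-t}.$$
Multiplying by $\kappa^t$ proves the lemma. □

## 7 A Quasi-Polynomial Algorithm for Learning Decision Trees

We say that $(a,W,r)$ is a *window* for a distribution $\mu$ if
$$\rho(W)<a+2^r,\quad\text{and every $X$ in the support of $\mu$ has }\rho(X)\ge a\text{ and }X\le W .$$
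A window is preserved by reweighting and by taking joins. If $r=0$, the support consists of $W$ alone.

The algorithm takes joins $L$ times and then halves the window. If the joins have large rank, it raises $a$. If one of them has small rank, that element is heavy for the distribution from which the joins started, and it takes the place of $W$.

A call ends either by *returning* a hypothesis or by *reporting* an element of $\mathcal L$. We write $[\cdot]$ for the indicator of a condition, and $\nu|(\cdot)$ for $\nu$ conditioned on it.

**The algorithm $Learn(\mu,a,W,r,\ell)$**

(1) If $r=0$, return the constant $F(W)$.

(2) $\varphi\leftarrow0$.

(3) $w\leftarrow\omega(F\varphi)$. Estimate $\mathbf E_\mu w$ from $m$ samples. If the estimate is at most $3\varepsilon/4$, return $\mathrm{sign}\,\varphi$. Otherwise $\nu\leftarrow w\mu/\mathbf E_\mu w$.

(4) If $\ell<L$, call $Learn(\nu\vee\nu,a,W,r,\ell+1)$.

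> (4.1) If it returns $H$, obtain $g$ from $H$ and $\nu$ by Lemma 6.1.
>
> (4.2) If it reports $U$ and $\ell>0$, report $U$.
>
> (4.3) If it reports $U$ and $\ell=0$, set $H\leftarrow Learn(\nu|(X\le U),a,U,r-1,0)$ and $g(X)\leftarrow[X\le U]\,H(X)$.

(5) If $\ell=L$, put $a'=a+2^{r-1}$ and draw $t$ elements from $\nu$.

> (5.1) If one of them has rank less than $a'$, report it.
>
> (5.2) Otherwise set $H\leftarrow Learn(\nu|(\rho(X)\ge a'),a',W,r-1,0)$ and $g(X)\leftarrow[\rho(X)\ge a']\,H(X)$.

(6) $\varphi\leftarrow\varphi+\lambda g$. Go to (3).

Distributions are passed as sampling procedures, and every sample is drawn afresh. A sample of $\nu\vee\nu$ is the join of two samples of $\nu$. Reweighting and conditioning are done by rejection sampling. A call with $\ell=0$ never reports, so steps (4.3) and (5.2) are well defined.

**Theorem 7.1.** *Let $\mathcal L$ be presented in size $t$, and let $F$ have at most $t$ classes. Given an oracle for $F$ and samples from any distribution $D$ on $\mathcal L$, one can find in time $2^{O(\log^4t)}$, with probability at least $7/8$, a hypothesis with error at most $1/4$ under $D$. The hypothesis can be evaluated in the same time without the oracle.*

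**Proof.** Run $Learn(D,0,W,L,0)$, where $W$ is the greatest element of $\mathcal L$. We declare the following events to be *failures*.

(a) An estimate in step (3) is off by more than $\varepsilon/4$.

(b) The construction in step (4.1) does not achieve advantage $\theta/4$.

(c) An element drawn in step (5) is not heavy for the current $\nu$ of the nearest enclosing call with $\ell=0$.

(d) Step (5.2) is reached although $\Pr_\nu[\rho(X)\ge a']<1/2$.

(e) A rejection sampling loop takes more than $t/\alpha$ trials.

We analyze the run up to its first failure.

*Correctness.* In every call, $(a,W,r)$ is a window for $\mu$. This holds for the first call and is preserved by the call at the head of step (4). It is preserved in (4.3), because a reported element has $\rho(U)<a+2^{r-1}$. It is preserved in (5.2), because $\rho(W)<a'+2^{r-1}$.

We claim that every returned hypothesis has error at most $\varepsilon$ under the distribution of its call. For $r=0$ this follows from the window. For $r>0$ we use induction over the recursion, and check that each $g$ has advantage at least $\alpha$.

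- In (4.1), $H$ has error at most $\varepsilon$ under $\nu\vee\nu$. So Lemma 6.1 applies, and the advantage is at least $\theta/4$.
- In (4.3), $U$ is heavy for $\nu$. So the advantage is at least $\beta(1-2\varepsilon)\ge\beta/2$.
- In (5.2), the advantage is at least $(1-2\varepsilon)/2\ge1/4$.

Lemma 6.2 now proves the claim. It also shows that each call makes at most $\lambda^{-2}$ updates, and that $\nu\le\kappa\mu$ in each round.

*Time.* Each recursive call either increases $\ell$, or decreases $r$ and resets $\ell$ to $0$. The recursion therefore has depth at most $L(L+1)+1$. Each call has $2^{O(L^2)}$ rounds and makes at most two recursive calls per round. So there are $2^{O(L^4)}$ calls.

A returned hypothesis is evaluated by $2^{O(L^2)}$ evaluations of hypotheses from the next level and $2^{O(L^2)}$ other steps. The constants from step (1) are stored in it. Hence every hypothesis, and every function $\varphi$, can be evaluated in time $2^{O(L^4)}$ without the oracle.

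A sample for one call is made from at most $O((t/\alpha)^2)=2^{O(L^2)}$ samples for its caller. Each of these needs one evaluation of $F$ and one of $\varphi$. Thus a sample at any depth costs $2^{O(L^4)}$. Each round draws $O(m)$ samples and uses Lemma 6.1 at most once. The total time up to the first failure is therefore $2^{O(L^4)}$. We stop the algorithm if it exceeds this bound.

*Probability of failure.* Consider a step that begins before any failure has occurred, and condition on the history up to that point.

Event (a) has probability at most $2e^{-m\varepsilon^2/8}$, by Hoeffding's inequality. Event (b) has probability at most $2^{-t}$, by Lemma 6.1.

For (c), let $\nu_0,\ldots,\nu_L$ be the current distributions $\nu$ in the chain of calls from the nearest call with $\ell=0$ to the present one. They satisfy $\nu_{\ell+1}\le\kappa(\nu_\ell\vee\nu_\ell)$. By Lemma 6.3, event (c) has probability at most $t2^{-t}$.

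Event (d) has probability at most $2^{-t}$. Every rejection loop accepts with probability at least $\min\{\varepsilon/2,\beta,1/2\}\ge\alpha$, so (e) has probability at most $e^{-t}$.

A union bound shows that a failure occurs with probability at most $2^{O(\log^4t)}\,t2^{-t}$. This is below $1/8$ once $t$ exceeds a constant. □

We can now prove the main result.

**Theorem 7.2.** *Decision trees with linear module nodes over $Z_N^n$, of size at most $s$ and depth $d$, are PAC-learnable with membership queries whenever every prime factor of $N$ is at least $3d$. The time is*
$$2^{O(\log^4(sn\log N))}\cdot\mathrm{poly}(1/\varepsilon_0,1/\delta_0).$$

**Proof.** Let $\mathcal L$ be the semilattice of cosets and $F$ the coset extension of the target. By section 4, Theorem 7.1 applies with $t=O(s+n^2\log N)$. We treat an example $x$ as the coset $\{x\}$.

We answer each call to $F$ by Lemma 4.1. All the answers are correct except with probability $2^{O(\log^4t)}2^{-t}\le1/8$. Let $H$ be the resulting hypothesis. By Fact 1, with probability at least $3/4$, the function $x\mapsto H(\{x\})$ has error at most $1/4$. Boosting, as in section 2, gives general $\varepsilon_0$ and $\delta_0$. □

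The next theorem shows that both assumptions are needed, unless DNF is learnable in quasi-polynomial time. It holds even for one congruence per node.

**Theorem 7.3.** *Fix $0<c<1$.*

*(i) If trees with prime modulus $N\ge d^{1-c}$ are PAC-learnable with membership queries in quasi-polynomial time, then so is DNF.*

*(ii) If trees with prime modulus $N\ge3d$ are PAC-learnable without membership queries in quasi-polynomial time, then so is DNF.*

**Proof.** Consider a DNF formula with $q$ terms over $\{0,1\}^n\subseteq Z_N^n$, where $N>n$. Write its literals as $x_i$ and $1-x_i$. On boolean inputs, a term holds exactly when the sum of its literals is congruent to its length. So a path of $q$ nodes computes the formula on boolean inputs. Taking a prime $N>\max\{n,3q\}$ of size $O(n+q)$ proves (ii).

For (i), take a prime $N>(n+q)^{1/c}$ of size $O((n+q)^{1/c})$. In front of the path, put the tests $x_i\equiv b$ for all $i$ and all $b\notin\{0,1\}$, each leading on "yes" to a leaf labeled $-1$. A query at a non-boolean point now has the answer $-1$, and any other query is a query to the formula.

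The tree has $d+1$ leaves, where $d\le(n+q)N<N^{1+c}$. So its size is polynomial in $n+q$, and $d^{1-c}\le N$. □

**Remark 7.4.** *In Lemma 4.1, and hence in Theorem 7.2, the depth can be replaced by the largest number of "no" edges on a path. The same proof applies to systems of linear equations over any finite field with at least $3d$ elements.*

**Remark 7.5.** *Theorem 7.1 also applies to $\{0,1\}^n$, with bitwise AND as the join and the number of zeros as the rank. The sets closed under this join are those defined by Horn formulas. So if both $f$ and its negation are disjunctions of $s$ Horn formulas, of any length, then $f$ is PAC-learnable with membership queries in time $2^{O(\log^4(sn))}$ for constant accuracy and confidence. The case in which each Horn formula is a single term is the class CDNF, which [2] learns in polynomial time.*

## 8 Concluding Remarks

We have shown that decision trees with arbitrary linear congruences at their nodes can be learned in quasi-polynomial time once the prime factors of the modulus are at least three times the depth. When they may be polynomially smaller than the depth, the problem contains DNF.

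Three questions remain. First, we do not know whether the time can be made polynomial. Second, our algorithm uses random examples in an essential way, so it does not give exact learning with equivalence and membership queries, the model of [6]. Third, Lemma 4.1 does not cover linear nodes that list all $N$ values and have no default edge. For $N=2$ these are the parity decision trees, and we do not know whether they can be learned with queries in polynomial time under every distribution.
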